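# Regret Matching⁺ Variants Have No Polynomial Last-Iterate Rate in Learning Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Several variants of Regret Matching⁺ (RM⁺) converge to Nash equilibrium (NE) in the last iterate, and their best iterate has error $O(1/\sqrt T)$. For the Euclidean extra-gradient and optimistic gradient methods, the last iterate itself attains this rate in every smooth monotone game. We prove that the RM⁺ variants have no polynomial last-iterate rate at all. Take SExRM⁺, SPRM⁺ or SOGRM⁺, with any step size and the standard initialization. For every large $T$ we construct a zero-sum polymatrix game, with $\mathrm{polylog}(T)$ players and two actions each, in which the tangent residual and the duality gap at iteration $T$ are at least $1$. The same holds for the parameter-free variants IREG-PRM⁺ and IRO-PRM⁺. Consequently, counterfactual regret minimization with any of these five learners can have duality gap $1/\mathrm{polylog}(T)$ at iteration $T$ in a two-player zero-sum game of size $\mathrm{polylog}(T)$. The proof uses the normalization of the regret vector to pass a very slow oscillation, almost without loss, through a chain of ever faster oscillations.

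## 1 Introduction

RM⁺ (Tammelin, 2014) is the usual local learner in counterfactual regret minimization (CFR; Zinkevich et al., 2007). Its classical guarantee concerns the average strategy. A solver that returns its current strategy needs a guarantee for the last iterate, including a bound on how long to run.

Convergence itself is now well understood. Farina et al. (2023) introduced Smooth Extra-gradient RM⁺ (SExRM⁺) and Smooth Predictive RM⁺ (SPRM⁺), and Cai et al. (2025) proved that they converge in matrix games. Anonymous (n.d.) extended this to monotone games and added Smooth Optimistic Gradient RM⁺ (SOGRM⁺). Zhang et al. (2025) removed the step size with IREG-PRM⁺, whose single-call version IRO-PRM⁺ was analyzed by Sullins & Kash (2026). Li & Huang (2026a;b) obtained local linear rates, which depend on the instance, for these two algorithms.

None of these works gives a worst-case rate for the last iterate. Such a rate is known for the Euclidean extra-gradient (EG) and optimistic gradient (OGDA) methods (Cai et al., 2022). Moreover, an RM⁺ step is a Euclidean Online Mirror Descent (OMD) step whose regularizer is rescaled along the run (Liu et al., 2021), and Anonymous (n.d.) suggest that last-iterate results transfer through this equivalence. This leads to the following question.

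*Does the last iterate of RM⁺ variants converge at a polynomial worst-case rate in monotone games?*

**Table 1:** Guarantees in zero-sum games. A worst-case rate may depend polynomially on the size and smoothness of the game.

| Algorithm | Best iterate (prior work) | Last iterate, worst case over polymatrix games |
|---|---|---|
| EG, OGDA | $O(1/\sqrt T)$ | $O(1/\sqrt T)$ (Cai et al., 2022) |
| SExRM⁺, SPRM⁺, SOGRM⁺ | $O(1/\sqrt T)$ | **No polynomial rate (Theorem 4.1)** |
| IREG-PRM⁺, IRO-PRM⁺ | $O(1/\sqrt T)$ | **No polynomial rate (Theorem 5.1)** |

**Contributions.** The answer is no, even for bilinear payoffs.

1. For the three smooth variants, the error at iteration $T$ can be at least $1$ with only $\mathrm{polylog}(T)$ players. The time after which all iterates are accurate can thus be $\exp(N^{\Omega(1)})$ with $N$ players, although an accurate iterate appears in polynomial time.
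2. The same holds for the two parameter-free variants, started from zero regret.
3. The lower bound extends to CFR in two-player zero-sum games where each player moves once.

**Discussions.** The closest lower bound is that of Cai et al. (2024) for optimistic Follow the Regularized Leader. It exploits losses that pile up while a strategy is near the boundary of the simplex. RM⁺ discards such losses, and our mechanism operates in the interior. Chains of oscillators have been used against optimistic multiplicative weights, for regret in general-sum games (Dagan et al., 2026) and for best iterates (arXiv:2612.26146). Our target algorithms have fast best iterates, so the error must become small and then return shortly before iteration $T$. Our games depend on $T$, which is consistent with all asymptotic and instance-dependent results above.

**Technical Novelty.** We borrow three ideas. Zero-sum learning is Hamiltonian in continuous time (Hofbauer, 1996; Bailey & Piliouras, 2019). Infinitesimal RM⁺ steps preserve the Euclidean norm of the regret vector (Zhang et al., 2025). Resonances can carry energy to high frequencies (Colliander et al., 2010), and delaying each transfer keeps the energy concentrated (Tao, 2016). We add a way to program a polynomial Hamiltonian into RM⁺ using only bilinear payoffs, a transfer whose errors do not compound from stage to stage, and an energy estimate that controls the discrete algorithm for exponentially many rounds.

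## 2 Preliminaries

### 2.1 Monotone Games and Tangent Residual

Each player $i$ chooses $\boldsymbol x_i$ in a simplex and has loss gradient $\boldsymbol\ell_i^{\boldsymbol x}$. We write $L$ for the Lipschitz constant of $\boldsymbol x\mapsto\boldsymbol\ell^{\boldsymbol x}$ and $P$ for the largest value of $\|\boldsymbol\ell_i^{\boldsymbol x}\|_1$. The game is monotone if $\langle\boldsymbol\ell^{\boldsymbol x}-\boldsymbol\ell^{\boldsymbol x'},\boldsymbol x-\boldsymbol x'\rangle\ge0$ for all $\boldsymbol x,\boldsymbol x'$. In a zero-sum polymatrix game, the players are the vertices of a graph and each edge carries a zero-sum matrix game. Such games are monotone.

With $\mathcal N_{\mathcal X}$ the normal cone of the set of profiles, the tangent residual and the duality gap are

$$r^{tan}(\boldsymbol x)=\min_{\boldsymbol z\in\mathcal N_{\mathcal X}(\boldsymbol x)}\|\boldsymbol\ell^{\boldsymbol x}+\boldsymbol z\|_2,\qquad r^{dg}(\boldsymbol x)=\sum_i\max_{\boldsymbol x_i'}\langle\boldsymbol\ell_i^{\boldsymbol x},\boldsymbol x_i-\boldsymbol x_i'\rangle .$$

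### 2.2 Smooth Regret Matching⁺ Variants

All updates are simultaneous, and we omit the player index. A player keeps a vector $\boldsymbol\theta^s$, whose normalization is the strategy $\boldsymbol x^s$. Let $F(\boldsymbol\ell,\boldsymbol x)=\langle\boldsymbol\ell,\boldsymbol x\rangle\mathbf 1-\boldsymbol\ell$ and $F^s=F(\boldsymbol\ell^s,\boldsymbol x^s)$. Let $\Pi$ be the Euclidean projection onto $\{\boldsymbol\theta\ge0,\ \|\boldsymbol\theta\|_1\ge1\}$. Starting with $\boldsymbol\theta^{1/2}=\boldsymbol\theta^1$ equal to the uniform distribution, the algorithms are

$$\begin{aligned}
\text{SExRM}^+:&\quad\boldsymbol\theta^{t+\frac12}=\Pi(\boldsymbol\theta^t+\eta F^{t}),&&\boldsymbol\theta^{t+1}=\Pi(\boldsymbol\theta^t+\eta F^{t+\frac12}),\\
\text{SPRM}^+:&\quad\boldsymbol\theta^{t+\frac12}=\Pi(\boldsymbol\theta^t+\eta F^{t-\frac12}),&&\boldsymbol\theta^{t+1}=\Pi(\boldsymbol\theta^t+\eta F^{t+\frac12}),\\
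\text{SOGRM}^+:&\quad\boldsymbol\theta^{t+\frac12}=\Pi(\boldsymbol\theta^t+\eta F^{t-\frac12}),&&\boldsymbol\theta^{t+1}=\boldsymbol\theta^{t+\frac12}-\eta F^{t-\frac12}+\eta F^{t+\frac12}.
\end{aligned}$$

### 2.3 Scale-Invariant Regret Matching⁺ Variants

These variants (Zhang et al., 2025) start from $\boldsymbol\theta^1=0$, play uniformly in round 1, and set $\boldsymbol\theta^2=[\eta F^{3/2}]_+$. In our games $\boldsymbol\theta^2\neq0$. Given a prediction $\hat{\boldsymbol\ell}^t$, each later round is

$$\boldsymbol\theta^{t+\frac12}=\boldsymbol\theta^t-\eta\hat{\boldsymbol\ell}^t-\tau\mathbf 1,\qquad\boldsymbol x^{t+\frac12}\propto[\boldsymbol\theta^{t+\frac12}]_+,\qquad\boldsymbol\theta^{t+1}=\big[\boldsymbol\theta^{t+\frac12}+\eta F(\boldsymbol\ell^{t+\frac12}-\hat{\boldsymbol\ell}^t,\boldsymbol x^{t+\frac12})\big]_+,$$

where $\tau$ solves $\|[\boldsymbol\theta^{t+1/2}]_+\|_2=\|\boldsymbol\theta^t\|_2$. The norm $\|\boldsymbol\theta^t\|_2$ never decreases. IREG-PRM⁺ uses $\hat{\boldsymbol\ell}^t=\boldsymbol\ell^t$, and IRO-PRM⁺ uses $\hat{\boldsymbol\ell}^t=\boldsymbol\ell^{t-1/2}$. The strategies do not depend on $\eta$, so the analysis may choose it freely.

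## 3 Our Lower-Bound Paradigm

**Phase 1: coordinates.** Every player has two actions, $\pm1$, and we describe a strategy by its mean $x\in[-1,1]$. Let $M$ be a skew-symmetric $N\times N$ matrix and let $m\in\mathbb R^N$. Take $N$ left players with strategies $x_i$ and $N$ right players with strategies $\tilde x_j$. Right player $j$ pays left player $i$ the amount

$$U_{ij}=\frac1{2\eta}\Big(M_{ij}x_i\tilde x_j+\frac{m_ix_i-m_j\tilde x_j}{N}\Big).\tag{1}$$

The slopes of the left players' utilities are $(M\tilde x+m)/2\eta$, and those of the right players are $(Mx+m)/2\eta$. Hence $x=\tilde x$ throughout the run, and we follow one side only. We call $g=Mx+m$ the vector of *gains*, and we specify a game by its gains.

For one player, put $z=\theta_1-\theta_2$, $\rho=\theta_1+\theta_2$ and $R=\sqrt{z^2+\rho^2}$. In the coordinates $(z,\rho)$,

$$\eta F=(g,-gx),\qquad x=z/\rho=h_R'(z),\qquad\text{where }h_R(z)=-\sqrt{R^2-z^2}.\tag{2}$$

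Let $\hat g^t\in\{g^t,g^{t-1/2}\}$ be the predicted gain. Call a round *unclipped* for a player if neither $\Pi$ nor $[\cdot]_+$ changes its argument. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 3.1.** *Suppose rounds $t-1$ and $t$ are unclipped for a player, with $c\le\rho\le C$. Let $\sigma$ bound the absolute gains and predicted gains in these rounds. Then, for all five algorithms,*

$$z^{t+\frac12}=z^t+\hat g^t,\qquad z^{t+1}=z^t+g^{t+\frac12},\qquad|R^{t+\frac12}-R^t|+|R^{t+1}-R^t|\le C\sigma^2,$$

*and the strategies in these rounds differ by at most $C\sigma$.*

*Proof.* The formulas for $z$ follow from the updates. Each step moves $\boldsymbol\theta$ by $O(\sigma)$, which gives the last claim. In a smooth variant, each step adds to $\boldsymbol\theta^t$ a vector $(g,-gx')$ with $|g|\le\sigma$ and $|x'-x^t|\le C\sigma$. This changes $R^2$ by $2\rho^tg(x^t-x')+g^2(1+x'^2)$. In a scale-invariant variant, the first step preserves $R$ and the second adds an orthogonal vector of length $O(\sigma)$. ∎

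**Phase 2: programming the Hamiltonian.** Let $k$ be large and $d=2k+2$. Identify $\mathbb R^d$ with $\mathbb C^{k+1}$, keeping the real inner product, and call the complex coordinates $w_0,\dots,w_k$ of a vector its *modes*. Let $e_0=(1,0,\dots,0)$, and set

$$\epsilon=d^{-C_0},\qquad n=\lceil\epsilon^{-50}\rceil,\qquad t_0=\lceil\epsilon^{-121}\rceil,\qquad\omega_j=5^j\omega_0,\qquad0<\omega_0\le\omega_{\max}:=5^{-k}\epsilon^{300}.$$

We write $A\lesssim B$ if $A\le d^{O(1)}B$ with an exponent independent of $C_0$. The absolute constant $C_0$ is so large that each of the finitely many such factors below is at most $\epsilon^{-1/2}$. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in $\omega_0$ and in time.

Let $\zeta_j(w)=\bar w_j^5w_{j+1}$ for $0\le j<k$, and define

$$\Gamma_6=\epsilon^9\sum_j\operatorname{Im}\zeta_j,\qquad\Gamma_8=\epsilon\sum_j|w_{j+1}|^2\operatorname{Im}\zeta_j,\qquad\Gamma_l=0\quad(l\ne6,8).$$

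**Lemma 3.2** (Proof in Appendix A). *Let $\mu_l$ be the $l$-th moment of a standard normal variable. There are $v_1,\dots,v_n\in\mathbb R^d$ with $|v_i|\le d$ such that, for $1\le l\le23$, every coefficient of the polynomial*

$$\frac1n\sum_i\langle v_i,w\rangle^l-\mu_l|w|^l-\Gamma_l(w)$$

*is $O(\epsilon^{24})$.*

Let $\Omega$ be the skew-symmetric map $(\Omega w)_j=-\mathrm i\omega_jw_j$. Each side of our game has $n$ *carriers*, whose interaction is given by the gains

$$g_i^{\rm car}=\Big\langle v_i,\ \Omega\,\frac1n\sum_{l=1}^nx_lv_l\Big\rangle.\tag{3}$$

The remaining players, called *drivers*, only move the carriers to a starting position. For a scale $\epsilon_*>0$, put

$$\xi^s=\frac1{n\epsilon_*}\sum_{i=1}^nx_i^sv_i,\qquad w^t=e_0+\sum_{s=1}^{t-1}\Omega\xi^{s+\frac12}.\tag{4}$$

**Definition 3.3.** A run is *prepared* if there are $\bar z$, $\bar R\le C$ and $\epsilon_*\in[c\epsilon,C\epsilon]$ such that:

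- **(P1)** From round $t_0-3$ on, the gains of the carriers are given by (3).
- **(P2)** For $t_0-2\le t\le t_0$, every carrier has $z_i^t=\bar z+\epsilon_*\langle v_i,w^t\rangle$ and $|R_i^t-\bar R|\le\epsilon^{40}$.
- **(P3)** The point $(\bar z,\sqrt{\bar R^2-\bar z^2})$ lies in the feasible region, at distance at least $c$ from its boundary. This region is $\{\rho\ge\max(1,|z|)\}$ for the smooth variants and $\{\rho\ge|z|\}$ for the scale-invariant ones.

**Phase 3: the cascade.** In a prepared run, mode $j$ rotates at a frequency of order $\omega_j$. The modes interact through the Hamiltonian

$$G=\sum_{j<k}G_j,\qquad G_j=(\beta^2+|w_{j+1}|^2)\operatorname{Im}\zeta_j,\qquad\beta\asymp\epsilon^3.\tag{5}$$

Informally, mode $j$ first feeds mode $j+1$ at the tiny rate $\beta^2$. This delay lets the previous transfer finish. Once $|w_{j+1}|$ exceeds $\beta$, the transfer accelerates and nearly empties mode $j$. The next theorem records the outcome.

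**Theorem 3.4** (Proof in Appendix B). *For a prepared run of any of the five algorithms, there are real times $t_0<t_1<\dots<t_k$, with $t_1\ge1/\omega_0$ and $t_k\le t_0+C\epsilon^{-10}/\omega_0$, such that at integer times $t$:*

1. *$|w_{k-1}^t|\le\epsilon^2$ if $t_0\le t\le t_{k-1}$.*
2. *$|w_{k-1}^t|\ge1/2$ if $t=\lfloor t_k\rfloor$.*
3. *If $t_{k-1}\le t\le t_k$, some carrier has $|x_i^{t+1/2}|\le1-c$ and $|g_i^{t+1/2}|\ge c\epsilon^3\omega_{k-1}$.*

## 4 Application of Our Paradigm: Lower Bounds for SExRM⁺, SPRM⁺ and SOGRM⁺

**Theorem 4.1.** *There is an absolute constant $C_*$ with the following property. Fix SExRM⁺, SPRM⁺ or SOGRM⁺, and any $\eta>0$. For every sufficiently large $T$, there is a zero-sum polymatrix game with at most $(\log T)^{C_*}$ players, two actions per player and $L,P\le1$, in which*

$$r^{tan}(\boldsymbol x^{T+\frac12})\ge1\qquad\text{and}\qquad r^{dg}(\boldsymbol x^{T+\frac12})\ge1 .$$

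*In particular, no bound of the form $\mathrm{poly}(\text{number of players})\cdot T^{-\alpha}$ holds for any $\alpha>0$.*

In our games $L$ and $P$ tend to $0$. The step size therefore meets the conditions of the convergence theorems of Anonymous (n.d.), and the best iterate of the same run has residual $\mathrm{polylog}(T)/\sqrt T$.

To prove Theorem 4.1, add two groups of $n$ drivers to each side, so that $N=3n$. Let $y$ and $y'$ be the average strategies of the two groups. With $\kappa_1=\epsilon^{60}$, $\kappa_2=\epsilon^{120}$ and $\alpha_i=-\frac1{100}+\epsilon\langle v_i,e_0\rangle$, the gains are

$$\begin{aligned}
\text{carrier }i:&\quad g_i^{\rm car}+\tfrac{\kappa_1}{10}(1-y)+\kappa_2\alpha_i(1-y'),\\
\text{first group}:&\quad\kappa_1\Big(1+\tfrac1{10n}\textstyle\sum_ix_i\Big),\\
\text{second group}:&\quad\kappa_2\Big(1+\tfrac1n\textstyle\sum_i\alpha_ix_i\Big).
\end{aligned}\tag{6}$$

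The sums run over the carriers. The linear part of (6) is skew-symmetric, so (1) defines a game.

**Lemma 4.2** (Proof in Appendix C). *In the game (6), the run of each smooth variant is prepared, and $\epsilon_*$ depends continuously on $\omega_0$.*

*Proof of Theorem 4.1.* Let $k$ be the largest integer with $5^k\epsilon^{-311}\le T$, where $\epsilon=(2k+2)^{-C_0}$. Then $k=\Theta(\log T)$ and $T\le5^k\epsilon^{-312}$. For $\omega_0\in[1/T,\omega_{\max}]$, let

$$W(\omega_0)=\max_{t_0\le t\le T}|w_{k-1}^t| .$$

Each iterate is continuous in the payoffs, so $W$ is continuous.

At $\omega_0=1/T$ we have $T\le t_1$, so $W\le\epsilon^2$ by Theorem 3.4(1). At $\omega_0=\omega_{\max}$ we have $t_k\le T$, so $W\ge1/2$ by Theorem 3.4(2). Choose $\omega_0$ with $W(\omega_0)=1/8$. The same two statements now force $t_{k-1}<T<t_k$.

Since $\omega_{k-1}\ge5^{k-1}/T\ge\epsilon^{312}/5$, Theorem 3.4(3) gives a carrier with $|x_i|\le1-c$ and $|g_i|\ge c\epsilon^{315}$ at time $T+\frac12$. This player alone yields

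$$r^{tan}\ge\frac{|g_i|}{\sqrt2\,\eta}\ge\epsilon^{376},\qquad r^{dg}\ge\frac{(1-|x_i|)|g_i|}{2\eta}\ge\epsilon^{376}.\tag{7}$$

Take $\lceil\epsilon^{-752}\rceil$ disjoint copies of the game. Both errors are then at least $1$, and the number of players is a fixed power of $d=O(\log T)$. Finally, $|U_{ij}|\le C\epsilon^{60}/(\eta n)$, so $L,P\le C\epsilon^{60}/\eta$. Taking disjoint copies changes neither constant. ∎

## 5 Extensions: Scale-Invariant Variants and CFR

**Theorem 5.1.** *Theorem 4.1 also holds for IREG-PRM⁺ and IRO-PRM⁺, started from zero regret.*

Here the first group of drivers acts only in round 1, where it sets the regret norms of the other players. With $\alpha_i=\frac1{100}+\epsilon\langle v_i,e_0\rangle$, the gains are

$$\begin{aligned}
\text{carrier }i:&\quad g_i^{\rm car}-\tfrac1{10}(1-y)+\kappa_2\alpha_i(1-y'),\\
\text{first group}:&\quad1-\tfrac1{10n}\textstyle\sum_ix_i-\tfrac1{10}y',\\
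\text{second group}:&\quad\kappa_2\Big(1+\tfrac1n\textstyle\sum_i\alpha_ix_i\Big)-\tfrac1{10}(1-y).
\end{aligned}\tag{8}$$

The linear part is again skew-symmetric.

**Lemma 5.2** (Proof in Appendix D). *In the game (8), the run of each scale-invariant variant is prepared, and $\epsilon_*$ depends continuously on $\omega_0$.*

*Proof of Theorem 5.1.* Choose $\eta=\epsilon^{-60}$ in (1), so that $|U_{ij}|\le C\epsilon^{60}/n$. The regret vectors are nonzero after round 1, so the iterates are continuous in $\omega_0$. The proof of Theorem 4.1, including (7), now applies with Lemma 5.2 in place of Lemma 4.2. ∎

**Corollary 5.3.** *Run CFR with any of the five algorithms at every information set. For every large $T$, there is a two-player zero-sum extensive-form game with perfect recall, $\mathrm{polylog}(T)$ nodes and payoffs in $[-1,1]$, in which the strategy played at iteration $T$ has duality gap at least $1/\mathrm{polylog}(T)$.*

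*Proof.* Use one copy of the game above. Chance draws $(i,j)$ uniformly from $\{1,\dots,N\}^2$. The first player sees only $i$, the second sees only $j$, and each chooses $\pm1$. The second pays the first $N^2U_{ij}$, which lies in $[-1,1]$ for large $T$.

The counterfactual utilities at the $2N$ information sets equal the utilities of the $2N$ polymatrix players. The two runs therefore coincide. So do the two duality gaps, because a best response optimizes each information set separately. Now apply (7). ∎

## 6 Conclusions

Five RM⁺ variants with fast best iterates have no polynomial worst-case rate for the last iterate. The equivalence with OMD therefore does not transfer the last-iterate rate of EG and OGDA. The obstruction is the nonlinear map $z\mapsto z/\sqrt{R^2-z^2}$ created by normalizing regrets.

We did not optimize $C_*$, and our games are far too large to simulate. The proof does not cover restarts, alternating updates, or two-player matrix games with a single regret vector per player. It leaves the worst-case rate in those settings open.

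## A Proof of Lemma 3.2

For a multi-index $\alpha$ with $|\alpha|\le23$, let $c_\alpha=\partial^\alpha\Gamma_{|\alpha|}/|\alpha|!$. This is a constant of size $O(\epsilon)$, and $c_0=0$. Let $V$ be a standard Gaussian vector in $\mathbb R^d$. By the multinomial theorem, it suffices to arrange

$$\frac1n\sum_iv_i^\alpha=\mathbb EV^\alpha+c_\alpha+O(\epsilon^{24}).$$

Let $\Lambda$ be the linear functional on polynomials of degree at most 23 with $\Lambda(v^\alpha)=c_\alpha$. Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials, and put $p=\sum_{|\alpha|\le23}\Lambda(\mathrm{He}_\alpha)\mathrm{He}_\alpha$. Then $\mathbb E[p(V)V^\alpha]=c_\alpha$.

Each $\mathrm{He}_\alpha$ has boundedly many terms with bounded coefficients, so $|p(v)|\lesssim\epsilon(1+|v|)^{23}$. In particular $|p|\le1/2$ on the ball $|v|\le d$. Multiply the Gaussian density by $1+p$, restrict it to this ball, and normalize. The discarded tail contributes $\lesssim e^{-d^2/8}$ to each moment. The resulting probability measure therefore has moments $\mathbb EV^\alpha+c_\alpha+O(\epsilon^{24})$.

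Draw $v_1,\dots,v_n$ independently from this measure. Since $|v^\alpha|\le d^{23}$, Hoeffding's inequality bounds the probability that a given empirical moment deviates by more than $\epsilon^{24}$ by

$$2\exp\big(-n\epsilon^{48}/(2d^{46})\big)\le2e^{-1/\epsilon}.$$

A union bound over at most $(d+1)^{23}$ moments completes the proof. ∎

## B Proof of Theorem 3.4

### B.1 The Energy Function

Put $w^{t+1/2}=w^t+\Omega\hat\xi^t$, where $\hat\xi^t\in\{\xi^t,\xi^{t-1/2}\}$ matches the prediction. While the carriers remain unclipped, (P1), (P2) and Lemma 3.1 give $z_i^s=\bar z+\epsilon_*\langle v_i,w^s\rangle$ at integer and half-integer times. Define

$$H_t(w)=\frac1{n\epsilon_*^2}\sum_ih_{R_i^t}\big(\bar z+\epsilon_*\langle v_i,w\rangle\big).$$

By (2), $\xi^t=\nabla H_t(w^t)$. By (4), $|w^{t_0}-e_0|\le t_0\omega_kd/\epsilon_*\le\epsilon^{40}$.

**Lemma B.1.** *If $|R_i^t-\bar R|\le\epsilon^{23}$ for all $i$, then on $|w|\le2$,*

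$$H_t(w)=f(|w|^2)+\lambda G(w)+E_t(w),\qquad|\nabla E_t|+\|\nabla^2E_t\|\le\epsilon^{21}.$$

*Here $G$ is as in (5), $\lambda\asymp\epsilon^7$, $f'\asymp1$ and $f''=O(\epsilon^2)$. None of $f,\lambda,\beta$ depends on $t$. Moreover, $cI\preceq\nabla^2H_t\preceq CI$.*

*Proof.* Replace each $R_i^t$ by $\bar R$, expand $h=h_{\bar R}$ at $\bar z$ to degree 23, and apply Lemma 3.2. By (P3), each of these operations changes the gradient and the Hessian by $\lesssim\epsilon^{22}$. Up to a constant, what remains is

$$\sum_{l=1}^{23}\frac{h^{(l)}(\bar z)}{l!}\,\epsilon_*^{l-2}\big(\mu_l|w|^l+\Gamma_l(w)\big).$$

The radial terms define $f$, because $\mu_l=0$ for odd $l$. The other terms equal $\lambda G$, with

$$\lambda=\frac{h^{(8)}(\bar z)}{8!}\epsilon_*^6\epsilon,\qquad\lambda\beta^2=\frac{h^{(6)}(\bar z)}{6!}\epsilon_*^4\epsilon^9.$$

The power series of $h$ at $0$ is even, with positive coefficients beyond the constant term. Hence $h''(\bar z)$, $h^{(6)}(\bar z)$ and $h^{(8)}(\bar z)$ are all $\asymp1$. Finally, $\nabla^2H_t=h''(\bar z)I+o(1)$. ∎

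We remove the fast rotation by setting

$$u^t=e^{-\phi_t\Omega}w^t,\qquad\phi_t=\sum_{s=t_0}^{t-1}2f'(|w^s|^2).$$

Then $|u_j^t|=|w_j^t|$. Extend $u$ to real times by linear interpolation. For $j\ge1$, let $t_j$ be the first time after $t_0$ at which $|u_j|=\epsilon^2$. Call $[t_j,t_{j+1}]$ *period $j$*, for $0\le j<k$. In period $j$, the subscripts "lo" and "hi" denote the projections onto the modes $l\le j+1$ and $l>j+1$.

We prove that the following bounds hold at every time $t$ of every period $j$:

- **(B1)** $|R_i^t-\bar R|\le\epsilon^{23}$ for every carrier, when $t$ is an integer.
- **(B2)** $|u_{\rm hi}|\le q:=d^3\epsilon^{11}$.
- **(B3)** $|u|\le3/2$.
- **(B4)** $|u_l|\le d\epsilon$ for $l\le j-2$.
- **(B5)** $\lambda\omega_j(t-t_j)\le d\epsilon^{-3}$.

They hold at $t_0$. We assume that they have held so far, and we prove each with a constant factor to spare. One round changes each quantity by less than $\epsilon^{250}$, so the bounds persist. In particular, every period ends.

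By (B1), (B3) and (P3), all carriers stay a constant distance inside the feasible region, so their rounds are unclipped. By (B2), $t_{j+1}>t_j$.

### B.2 The High Modes Stay Small

Let $\Delta^t=w^{t+1}-w^t$, $r_t=|\Delta^t|+|w^{t+1/2}-w^t|$ and $\bar r_t=r_t+r_{t-1}$. Note that $\bar r_t\le\epsilon^{290}$. Lemma 3.1 applies with $\sigma\lesssim\epsilon\bar r_t$ and gives

$$|R_i^{t+\frac12}-R_i^t|+|R_i^{t+1}-R_i^t|\lesssim\epsilon^2\bar r_t^2,\qquad|\xi^{t+\frac12}-\hat\xi^t|\lesssim\bar r_t.\tag{9}$$

Thus $w^{t+1}-w^{t+1/2}=\Omega(\xi^{t+1/2}-\hat\xi^t)$ has length $o(\bar r_t)$. The first bound in (9) also gives $\xi^{t+1/2}=\nabla H_t(w^{t+1/2})+o(\bar r_t)$. Therefore

$$\xi^{t+\frac12}=\nabla H_t(w^{t+1})+o(\bar r_t),\qquad|\Delta^t|^2\ge r_t^2/8-o(\bar r_t^2).\tag{10}$$

Define $\mathcal E^t=H_t(w^t)-H_t(w_{\rm lo}^t)$. During a round that starts in period $j$, its change has three parts.

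*The full energy.* Since $\Delta^t=\Omega\xi^{t+1/2}$ is orthogonal to $\xi^{t+1/2}$, strong convexity and (10) give

$$H_t(w^{t+1})-H_t(w^t)\le\langle\nabla H_t(w^{t+1}),\Delta^t\rangle-c|\Delta^t|^2\le-cr_t^2+o(\bar r_t^2).$$

*The change of $H_t$.* By (9), $|\nabla(H_{t+1}-H_t)|\lesssim\epsilon\bar r_t^2$. Replacing $H_t$ by $H_{t+1}$ therefore changes $\mathcal E$ by $o(\bar r_t^2)$.

*The low energy.* Write $w=w^t$ and $p=(\nabla H_t(w_{\rm lo}))_{\rm lo}$. By convexity and skew-symmetry,

$$H_t(w_{\rm lo}^{t+1})-H_t(w_{\rm lo})\ge\big\langle p,\Omega(\xi_{\rm lo}^{t+\frac12}-p)\big\rangle .$$

Only the term $G_{j+1}$ makes the low part of $\nabla G$ depend on $w_{\rm hi}$. Its contribution has size at most $5(\beta^2+q^2)|w_{j+1}|^4q\le C\epsilon^{14}q$. Lemma B.1 and (10) then give

$$\xi_{\rm lo}^{t+\frac12}-p=2\big(f'(|w|^2)-f'(|w_{\rm lo}|^2)\big)w_{\rm lo}+O(\epsilon^{21}q).$$

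The scalar multiplying $w_{\rm lo}$ is $O(q^2)$. Both $|w|^2$ and $G$ are invariant under $e^{\phi\Omega}$, because $\omega_{l+1}=5\omega_l$. Hence only $E_t$ contributes to $\langle p,\Omega w_{\rm lo}\rangle$, which is $O(\omega_j\epsilon^{21})$. So the low energy falls by at most $C\omega_j\epsilon^{21}q$.

Combining the three parts,

$$\mathcal E^{t+1}-\mathcal E^t\le-cr_t^2+o(\bar r_t^2)+C\omega_j\epsilon^{21}q.\tag{11}$$

Next, whenever $|w_{j+1}|\le2\epsilon^2$,

$$|(\nabla H_t(w_{\rm lo}))_{\rm hi}|\le\lambda\beta^2|w_{j+1}|^5+\epsilon^{21}\le2\epsilon^{21}.$$

Strong convexity therefore gives

$$H_t(w)-H_t(w_{\rm lo})\ge c|w_{\rm hi}|^2-C\epsilon^{42}.\tag{12}$$

Applied to the projection of $w$ onto the modes $l\le j+2$, (12) shows that $\mathcal E$ rises by at most $C\epsilon^{42}$ when the period changes.

Initially $\mathcal E\le C\epsilon^{40}$. By (B5), period $j$ has at most $Cd\epsilon^{-10}/\omega_j$ rounds. Summing (11) over at most $d$ periods and using (12), we obtain

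$$|w_{\rm hi}^t|^2+\sum_{t_0\le s<t}r_s^2\le Cd^2\epsilon^{11}q+C\epsilon^{40}\le q^2/4 .$$

This improves (B2). With (9) it gives $|R_i^t-\bar R|\lesssim\epsilon^{24}$, which improves (B1).

### B.3 The Low Modes Pass the Energy On

By Lemma B.1 and (10),

$$w^{t+1}=w^t+\Omega\big(2f'(|w^t|^2)w^t+\lambda\nabla G(w^t)+O(\epsilon^{21})\big).$$

The gradient $\nabla G$ commutes with $e^{\phi\Omega}$. Hence, with $\nabla_l$ the component of the gradient in mode $l$,

$$u_l^{t+1}-u_l^t=-\mathrm i\lambda\omega_l\nabla_lG(u^t)+O(\omega_l\epsilon^{21}+\omega_l^2).$$

In period $j$, use the slow time $s=\lambda\omega_j(t-t_j)$, and write $\chi_l=\beta^2+|u_{l+1}|^2$ and $\zeta_l=\zeta_l(u)$. For $l\le j+1$ and almost every $s$,

$$\dot u_l=5^{l-j}\Big[\chi_{l-1}u_{l-1}^5-2\mathrm iu_l\operatorname{Im}\zeta_{l-1}-5\chi_l\bar u_l^4u_{l+1}+O(\epsilon^{14})\Big].\tag{13}$$

The first two terms are absent for $l=0$. For $l=j+1$, we absorb the third term into the error, using (B2).

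Without its errors, this truncated system conserves both $|u_{\rm lo}|^2$ and $\sum_{l\le j}G_l(u)$. Each therefore changes at rate $O(\epsilon^{14})$, and each jumps by at most $q$ when the period changes. By (B5),

$$\big||u_{\rm lo}|^2-1\big|\le\epsilon^{10},\qquad\Big|\sum_{l\le j}G_l(u)\Big|\le\epsilon^{10}.\tag{14}$$

This improves (B3).

Write $a=u_{j-1}$, $b=u_j$ and $b_+=u_{j+1}$, with $a=0$ if $j=0$. Put

$$\chi=\beta^2+|b|^2,\qquad\zeta=\bar a^5b,\qquad\chi_+=\beta^2+|b_+|^2,\qquad\zeta_+=\bar b^5b_+ .$$

By (B4), (14) and $|b_+|\le\epsilon^2$, we have $|a|^2+|b|^2=1+o(1)$, and (13) becomes

$$\begin{aligned}
\dot a&=-\chi\bar a^4b+e_a,\qquad|e_a|\lesssim\epsilon^5|a|^2+\epsilon^{11},\\
\dot b&=\chi a^5-2\mathrm ib\operatorname{Im}\zeta+O(\epsilon^6),\\
\dot b_+&=5\big(\chi_+b^5-2\mathrm ib_+\operatorname{Im}\zeta_+\big)+O(\epsilon^{14}).
\end{aligned}\tag{15}$$

We analyze (15) in five steps. Steps 2 and 3 are needed only for $j\ge1$.

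**Step 1: the next mode waits.** We have $|b_+(0)|\le q\le\beta$ and $|\dot b_+|\le C(\beta^2+|b_+|^2)$. Hence $|b_+|\le2\beta<\epsilon^2$ up to a time $s_*=c\epsilon^{-3}$. The period cannot end before $s_*$.

**Step 2: the transfer starts.** Let $X=\operatorname{Re}\zeta$. By (15), up to an error $\lesssim\epsilon^5$,

$$\dot X=\chi|a|^8\big(|a|^2-5|b|^2\big)+2(\operatorname{Im}\zeta)^2 .$$

Therefore, while $\epsilon^2/2\le|b|\le1/4$,

$$\dot X\ge c|b|^2\ge c(\epsilon^4+X^2),\qquad\frac{d|b|}{ds}=\frac{\chi}{|b|}\big(X+O(\epsilon^4)\big).\tag{16}$$

At $s=0$, the modulus $|b|$ reaches $\epsilon^2$ for the first time. This forces $X(0)\ge-\epsilon^4$. Otherwise, the last line of (15) for the previous period would make $|b|$ strictly decreasing just before that time.

By (16), within time $O(1)$ the value $X$ is positive and exceeds the $O(\epsilon^4)$ error in the second formula. Until then $|b|$ changes by only $O(\epsilon^4)$. Afterwards both $X$ and $|b|$ increase, as long as $|b|\le1/4$.

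The inequality $\dot X\ge c(\epsilon^4+X^2)$ can hold only for a time $O(\epsilon^{-2})$, as one sees by differentiating $\arctan(X/\epsilon^2)$. So $|b|$ reaches $1/4$ at a time $s_1\le C\epsilon^{-2}$, and $X(s_1)>0$.

**Step 3: the previous mode empties.** While $|a|\ge\epsilon^{3/2}$, we have $e_a=o(|a|^4)$ and $|\dot a|\le C|a|^4$. Thus $|a|^{-3}\le C(1+s)$, and (B5) gives $|a|\ge\epsilon/d$ throughout the period.

Now bound every term of the second sum in (14) except $G_{j-1}=\chi\operatorname{Im}\zeta$. We have

$$|G_j|\le C\epsilon^6,\qquad|G_{j-2}|\lesssim\epsilon^5|a|^3+\epsilon^{11},\qquad|G_l|\lesssim\epsilon^8\quad(l\le j-3).$$

Hence $\chi|\operatorname{Im}\zeta|\lesssim\epsilon^6+\epsilon^5|a|^3$. Since $|a|\ge\epsilon/d$, this gives $\chi|\operatorname{Im}\zeta|=o(|a|^5)$.

While $|b|\ge1/5$, it follows that $|\operatorname{Im}\zeta|=o(|\zeta|)$. So $X$ cannot vanish after $s_1$, and $X\ge|\zeta|/2$. Consequently

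$$\frac{d|a|}{ds}\le-\frac{\chi X}{|a|}+|e_a|\le-c|a|^4 .$$

As $|a|$ decreases, $|b|^2\ge1/16-o(1)$, so the condition $|b|\ge1/5$ persists. We conclude that

$$|a(s)|\le C(1+s-s_1)^{-1/3}\qquad(s\ge s_1).\tag{17}$$

For $s\ge s_*$, this gives $|a|\le C\epsilon$ and $|b|=1+o(1)$.

**Step 4: the period ends.** For $s\ge s_*$, (15) gives $|\dot b|\le C\epsilon^5$. Since $\beta^2\asymp\epsilon^6$, the function $X_+=\operatorname{Re}\zeta_+$ satisfies

$$\dot X_+\ge5\chi_+|b|^{10}-C\epsilon^7\ge\beta^2+X_+^2 .$$

This can hold for a time at most $\pi/\beta$. The period therefore has slow length between $c\epsilon^{-3}$ and $C\epsilon^{-3}$, which improves (B5).

**Step 5: old modes stay small.** For $l\le j-2$, (13) and (B4) give $|\dot u_l|\lesssim\epsilon^4|a|^3+\epsilon^7$. By Step 2 and (17), $\int|a|^3\,ds\le C\epsilon^{-2}$. So $u_l$ changes by $\lesssim\epsilon^2$ during each such period.

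By Steps 1 and 3, $|u_l|\le C\epsilon$ at the end of period $l+1$, when (B4) first applies to it. There are fewer than $d$ later periods, so $|u_l|\le C\epsilon+o(\epsilon)$. This improves (B4).

### B.4 Conclusion

All of (B1)–(B5) hold up to $t_k$. By Steps 1 and 4, $t_{j+1}-t_j\asymp\epsilon^{-10}/\omega_j$. This gives the stated bounds on $t_1$ and $t_k$. Claim 1 holds by the definition of $t_{k-1}$. Claim 2 follows from Step 3 in period $k-1$.

In that period, Steps 2 and 3 give $|w_{k-1}^t|\ge\epsilon^2/2$. Since $\xi_{k-1}^{t+1/2}=2f'(|w^t|^2)w_{k-1}^t+O(\epsilon^7)$, we have $|\Omega\xi^{t+1/2}|\ge c\epsilon^2\omega_{k-1}$. By (3) and Lemma 3.2 with $l=2$,

$$\frac1n\sum_i\big(g_i^{t+\frac12}\big)^2=(1+o(1))\,\epsilon_*^2\,|\Omega\xi^{t+\frac12}|^2\ge c\epsilon^6\omega_{k-1}^2 .$$

Every carrier has $|x_i|\le1-c$, by (P3), (B1) and (B3). This proves Claim 3. ∎

## C Proof of Lemma 4.2

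The map $\boldsymbol\theta\mapsto(z,\rho)$ is a multiple of an isometry. In these coordinates, $\Pi(z,\rho)=(z,\max(1,\rho))$ if $|z|\le\max(1,\rho)$. If $z\ge\max(1,\rho)$, the projection lies on the ray $z=\rho$, where the strategy is $1$. Every player starts at $(0,1)$.

**Drivers.** The drivers of a group move identically, and their gains lie in $[0.9\kappa,1.1\kappa]$, where $\kappa$ is $\kappa_1$ or $\kappa_2$. In SExRM⁺ and SPRM⁺, each step adds a vector $(g,-gy)$ before projecting. In SOGRM⁺, after its first step,

$$\boldsymbol\theta^{t+\frac12}=\Pi\big(\boldsymbol\theta^{t-\frac12}+2\eta F^{t-\frac12}-\eta F^{t-\frac32}\big).$$

The added vector is then $(2g-g_-,\,-2gy+g_-y_-)$, where the subscript marks the earlier step and $0\le y_-\le y$ by induction.

In all cases the added vector has first coordinate in $[0.7\kappa,1.3\kappa]$ and nonpositive second coordinate. The driver thus moves along $\rho=1$ until its strategy is $1$, and it keeps that strategy forever. Its strategy in round $t$ lies between $\min(1,0.7\kappa t)$ and $\min(1,1.3\kappa t)$. Since $2/\kappa_2<t_0-4$, (P1) holds. Moreover, the sums

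$$S_1^t=\kappa_1\sum_{s<t}(1-y^{s+\frac12}),\qquad S_2^t=\kappa_2\sum_{s<t}(1-y'^{\,s+\frac12})$$

increase to final values $S_1,S_2\in[1/3,3/4]$.

**Carriers.** While $|z|<1$, the projection does not change $z$. By induction, for $t\le t_0$,

$$z_i^t=\tfrac1{10}S_1^t+\alpha_iS_2^t+\langle v_i,\delta^t\rangle,\qquad\delta^t=\sum_{s<t}\Omega\,\frac1n\sum_lx_l^{s+\frac12}v_l,\qquad|\delta^t|\le\epsilon^{170},$$

and $|z_i^t|\le1/10$. Set $\bar z=S_1/10-S_2/100$ and $\epsilon_*=\epsilon S_2$. Then $w^t=e_0+\delta^t/\epsilon_*$, and the identity in (P2) follows. As a finite sum of iterates, $\epsilon_*$ is continuous in $\omega_0$.

It remains to compute $R$. For all three algorithms,

$$\rho^{t+1}=\rho^t-g^{t+\frac12}x^{t+\frac12}+\pi^t,$$

where $\pi^t\ge0$ comes from the projection. Always $\rho^{t+1}\ge1-O(\kappa_1)$, and $\rho^{t+1}=1+O(\kappa_1)$ if $\pi^t>0$.

Since $x^{t+1/2}=z^t/\rho^t+O(\kappa_1)$, a round changes $R^2$ by $O(\kappa_1|g^{t+1/2}|)$, plus a nonnegative term that vanishes when $\pi^t=0$. Also $\sum_{t\le t_0}|g^{t+1/2}|\le C$. Comparing with each earlier time gives a lower bound on $(R^t)^2$. Comparing with the last round in which $\pi>0$, or with the start if there is none, gives a matching upper bound:

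$$(R_i^t)^2=1+\max_{s\le t}(z_i^s)^2+O(\kappa_1).$$

The first group finishes by round $2/\kappa_1$, when $S_2^t\le2\kappa_2/\kappa_1$. The second group only lowers $z_i$, by less than $1/100$ in total, whereas $S_1/10\ge1/30$. So for $t_0-2\le t\le t_0$, the maximum equals $(S_1/10)^2+O(\epsilon^{60})$. Thus (P2) holds with $\bar R^2=1+(S_1/10)^2$.

Finally, $0<\bar z\le S_1/10-1/300$. Hence $\bar R^2-\bar z^2\ge1+c$ and $\bar z\le1/10$, which is (P3). ∎

## D Proof of Lemma 5.2

In this appendix, pairs denote the original coordinates $(\theta_1,\theta_2)$, in which $\eta F=\frac g2(1-x,-1-x)$. We use three consequences of the update in Section 2.3.

1. Suppose $\boldsymbol\theta^t=(\theta_1,0)$ and $\hat g,g>0$. Then $\boldsymbol\theta^{t+1/2}=(\theta_1,-\hat g)$, the strategy is $1$, and $\boldsymbol\theta^{t+1}=\boldsymbol\theta^t$.
2. We have $\|\boldsymbol\theta^{t+1}\|_2^2\le\|\boldsymbol\theta^t\|_2^2+(g-\hat g)^2$, because the correction is orthogonal to $[\boldsymbol\theta^{t+1/2}]_+$. Also $z^{t+1}\ge z^t+g$, unless $\theta_2^{t+1}=0$.
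3. Suppose $g,\hat g=o(\|\boldsymbol\theta^t\|_2)$, and both $|z^t+\hat g|$ and $|z^t+g|$ are at most $\|\boldsymbol\theta^t\|_2$. Then the round is unclipped. Indeed, a vector with positive coordinate sum is nonnegative whenever its norm is at least $|z|$.

**First group.** Its gain is always positive. After round 1 its regret vector has the form $(\theta_1,0)$ with $\theta_1>0$. By fact 1, it plays $1$ from then on.

**The first two rounds.** Every other player has gain $g^{3/2}=-1/10+O(\kappa_2)$ in round 1, and gains $O(\kappa_2)$ afterwards. So $\boldsymbol\theta^2=(0,|g^{3/2}|/2)$ and $z^2=g^{3/2}/2=-\|\boldsymbol\theta^2\|_2$.

In round 2 its gain $g$ is positive. For IREG-PRM⁺, the predicted gain is also small and positive, so this round is unclipped by fact 3. For IRO-PRM⁺, the predicted gain is negative. Then $\boldsymbol\theta^{5/2}=(\hat g,\|\boldsymbol\theta^2\|_2)$, the strategy is $-1$, and $\boldsymbol\theta^3=(g,\|\boldsymbol\theta^2\|_2)$. In both cases $z^3=z^2+g$, and the squared norm grows by $O(\kappa_2^2)$. Fact 2 now gives

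$$\|\boldsymbol\theta^t\|_2=\tfrac1{20}+O(\kappa_2+t_0\kappa_2^2)=\tfrac1{20}+O(\epsilon^{119})\qquad(2\le t\le t_0).\tag{18}$$

**Second group.** From round 2 on, its gain lies in $[0.9\kappa_2,1.1\kappa_2]$. By facts 1 and 2 and (18), it plays $1$ forever after at most $1/(8\kappa_2)$ rounds. This proves (P1). By fact 3, its strategy is negative for at least $1/(25\kappa_2)$ rounds. Hence

$$S^t=\kappa_2\Big(\tfrac12+\sum_{2\le s<t}(1-y'^{\,s+\frac12})\Big)$$

increases to a final value $S\in[1/25,1/3]$.

**Carriers.** With $\delta^t$ as in Appendix C, we claim that for $2\le t\le t_0$,

$$z_i^t=-\tfrac1{20}+\alpha_iS^t+\langle v_i,\delta^t\rangle .$$

This holds for $t=2,3$. For $t\ge3$ we have $\alpha_i(S^t-S^2)\ge\kappa_2/100$, which dominates all contributions of (3). The other part of each gain is nonnegative and $O(\kappa_2)$. So $z_i^t+\hat g$ and $z_i^t+g$ lie in $[z_i^2,0]$, and fact 3 continues the induction.

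Set $\bar z=-1/20+S/100$, $\bar R=\sqrt2/20$ and $\epsilon_*=\epsilon S$. The claim and (18) give (P2). Since $|\bar z|\le1/20-c$, (P3) holds. As before, $\epsilon_*$ is a finite sum of iterates, so it is continuous in $\omega_0$. ∎
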